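# Hölder Bounds for the Distance to Non-Orthogonal Joint Block Diagonalizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algebraic method of Cai and Liu block diagonalizes a set $\mathcal A=\{A_i\}_{i=1}^m$ of $n\times n$ matrices by congruence, starting from approximate solutions of $A_iZ=Z^TA_i$. It is calibrated by the second smallest singular value $\sigma$ of this linear system. We ask how close $\mathcal A$ must be to an exactly block diagonalizable set when $\sigma$ is small. For sets of unit Frobenius norm, with complex perturbations and diagonalizers allowed, we prove that the distance lies between $\sigma/2$ and $C\sigma^{1/(n+2)}$, where $C$ is an absolute constant. Nothing is assumed about eigenvalue separation or conditioning. For every $n\ge10$, a family of sets of $O(n^2)$ real nonsymmetric matrices shows that the exponent cannot exceed $1/(n-6)$. For real data, perturbations and diagonalizers, we prove a bound with exponent $2/(3n+2)$ and constant $O(n^{4/3})$, provided that $n$ is odd or that the traceless approximate solution satisfies $\operatorname{tr}(Z^2)\ge0$.

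## 1. Introduction

Joint block diagonalization by congruence is used in independent subspace analysis, and is a special case of the block term decomposition of a tensor. Cai and Liu [4] solve it by means of the linear operator
$$\mathcal L(Z)=\{A_iZ-Z^TA_i\}_{i=1}^m .$$
For exact data, the block structure is encoded in the null space $\mathscr N(\mathcal A)$ of $\mathcal L$, which always contains $I$. For noisy data, they use the singular vectors whose singular values are comparable to the second smallest one. This paper examines what that singular value says about the data. We begin with two definitions. Throughout, $n\ge2$, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\|\mathcal A\|=(\sum_i\|A_i\|_F^2)^{1/2}$.

**Definition 1.1.** A set $\mathcal A=\{A_i\}_{i=1}^m$ in $\mathbb F^{n\times n}$ is *decomposable over $\mathbb F$* if, for some nonsingular $W\in\mathbb F^{n\times n}$, all $W^TA_iW$ are block diagonal with the same partition into at least two blocks. We write
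$$d_{\mathbb F}(\mathcal A)=\inf\{\|\mathcal A-\mathcal A'\| : \mathcal A'\text{ is decomposable over }\mathbb F\}.$$
The ordinary transpose is used over both fields.

**Definition 1.2.** The second smallest singular value of $\mathcal L$ is
$$\sigma(\mathcal A)=\min\{\|\mathcal L(Z)\| : \|Z\|_F=1,\ \operatorname{tr}Z=0\}.$$
For real $\mathcal A$ the minimum is attained at a real $Z$. In that case $\sigma_+(\mathcal A)$ denotes the minimum over those real $Z$ which also satisfy $\operatorname{tr}(Z^2)\ge0$.

The constraints defining $\sigma_+$ come from the conservative strategy of [4, Theorem 3.3].

**The distance problem.** Determine the exponents $\alpha>0$ for which $d_{\mathbb C}(\mathcal A)\le C_n\,\sigma(\mathcal A)^\alpha$ holds for all $m$ and all $\mathcal A$ with $\|\mathcal A\|=1$, where $C_n$ depends only on $n$. Do the same for $d_{\mathbb R}$ and $\sigma_+$.

The available error bounds involve quantities that $\sigma$ does not control. For orthogonal diagonalizers, Maehara and Murota [8] can work with a symmetric $Z$. In the non-orthogonal problem, $Z$ may be far from normal. The bound of [4, Theorem 3.1] is then divided by the separation of the spectral blocks of $Z$, and it gives nothing if $Z$ is nilpotent. The backward error bound of Cai and R.-C. Li [3, Proposition 3.2] contains the factor $\|W^{-1}\|_2^2$. The noisy analysis of Cai and P. Li [2] assumes that $\sum_i|z^*A_iz|^2$ is bounded below on the unit sphere.

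Limits of decomposable objects have been studied qualitatively. Buczyńska, Buczyński, Kleppe and Teitler [1] characterize the concise forms that are limits of direct sums. Canino, Flavi and Jelisiejew [5] treat tensors through their centroids, and Wang and Jiang [11] study limits of sets that are fully diagonalizable by congruence. The general Łojasiewicz inequalities of Dinh and Pham [7] bound the distance to the zero set of a smallest singular value, but their exponents are exponentially small in the number of variables. We know of no earlier determination of the order of the best exponent in the distance problem.

We prove three results, for sets with $\|\mathcal A\|=1$. First (Theorem 3.1),
$$\tfrac12\sigma\le d_{\mathbb C}\le C\sigma^{1/(n+2)}.$$
Second, for real sets (Theorem 3.2),
$$\tfrac12\sigma_+\le d_{\mathbb R}\le Cn^{4/3}\sigma_+^{2/(3n+2)},$$
and $\sigma$ may replace $\sigma_+$ when $n$ is odd. Third, for $n\ge10$, neither upper bound holds for all $m$ with an exponent greater than $1/(n-6)$, whatever the constant (Theorem 4.2). Hence the best complex exponent is $1/(n+O(1))$. The best real exponent has order $1/n$, but we determine it only up to an asymptotic factor $3/2$.

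Section 2 converts gaps between singular values into nearby decomposable sets. Section 3 shows that such gaps can be found, and section 4 constructs the examples. Section 5 concludes.

**Notation.** We put $r=\lfloor n/2\rfloor$ and $M=256n^5$. The letter $C$ denotes absolute constants. The singular values of $X$ are $s_1(X)\ge s_2(X)\ge\cdots$, and $X^*$ and $X^+$ are its conjugate transpose and pseudoinverse. Operations on matrix sets act termwise, so $\|X\mathcal AY\|\le\|X\|_2\|\mathcal A\|\|Y\|_2$. A projector $P=P^2$ is *nontrivial* if $P\ne0,I$.

## 2. Some fundamentals

A set is decomposable over $\mathbb F$ exactly when $\mathcal L(P)=0$ for some nontrivial projector $P\in\mathbb F^{n\times n}$; compare [4, Lemma 2.3]. Indeed, this equation says that $u^TA_iv=v^TA_iu=0$ for all $u$ in the range and $v$ in the kernel of $P$.

### 2.1. Backward error of a projector

The first lemma gives bounds that do not deteriorate when $P$ is ill-conditioned.

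**Lemma 2.1.** *Let $P$ be a nontrivial projector, and let all matrices be over $\mathbb F$.*

(a) $d_{\mathbb F}(\mathcal A)\le\|\mathcal L(P)\|$.

(b) *If $\mathcal A'P=P^T\mathcal A''$, then* $d_{\mathbb F}(\mathcal A)\le\|\mathcal A'-\mathcal A\|+\|\mathcal A''-\mathcal A\|$.

*Proof.* We use the unitary canonical form of a projector [6]. In a suitable orthonormal basis, $P=\left[\begin{smallmatrix}I&X\\0&0\end{smallmatrix}\right]$. An SVD of $X$ and a permutation then give a unitary $Q\in\mathbb F^{n\times n}$ with $Q^*PQ=\operatorname{diag}(P_1,P_2,\dots)$. Each $P_j$ is $0$, $1$, or $\left[\begin{smallmatrix}1&a\\0&0\end{smallmatrix}\right]$ with $a>0$. Replace $P$ by $Q^*PQ$, and apply the congruence $Q^T(\cdot)Q$ to all the sets.

The operator $X\mapsto XP-P^TX$ now acts on block $(j,k)$ as $\phi_{jk}(X)=XP_k-P_j^TX$. We claim that the nonzero singular values of $\phi_{jk}$ are at least
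$$p_{jk}=\max\{1,\|P_j\|_2,\|P_k\|_2\}.$$
If $P_j$ and $P_k$ have order two, with parameters $a$ and $b$, then
$$\phi_{jk}(X)=\begin{bmatrix}0&bx_{11}-x_{12}\\x_{21}-ax_{11}&bx_{21}-ax_{12}\end{bmatrix}.$$
Up to signs and order, this is the cross product of $(x_{11},x_{12},x_{21})$ with $(1,b,a)$. Its nonzero singular values therefore equal $\sqrt{1+a^2+b^2}$. If only one block has order two, then $\phi_{jk}$ is multiplication by a rank-one matrix of norm $p_{jk}$. If both have order one, it is multiplication by $0$ or $\pm1$. This proves the claim.

Project each block $A_i^{(jk)}$ orthogonally onto $\ker\phi_{jk}$. The resulting set is decomposable, and the block moves by at most $\|\phi_{jk}(A_i^{(jk)})\|_F/p_{jk}$. This proves (a). In (b), the identity
$$\mathcal L(P)=P^T(\mathcal A''-\mathcal A)-(\mathcal A'-\mathcal A)P$$
bounds the same quantity by $\|(A_i'-A_i)^{(jk)}\|_F+\|(A_i''-A_i)^{(jk)}\|_F$. Minkowski's inequality completes the proof. ∎

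We will obtain the projector from a truncated inverse.

**Lemma 2.2.** *Let $\mathcal A$ be a set over $\mathbb F$ with $\|\mathcal A\|=1$. Let $T\in\mathbb F^{n\times n}$ be nonsingular, with singular values $s_j$, and let $1\le l<n$. Put $S=\operatorname{diag}(s_{l+1},\dots,s_n)$, and let $U$ and $V$ contain the corresponding left and right singular vectors. Then, for every $\mu\in\mathbb F$,*
$$d_{\mathbb F}(\mathcal A)\le4\left(\frac{\|\mathcal L(T)\|}{s_n}+\frac{s_{l+1}}{s_l}+\|U^*V-\mu S\|_2\right).\tag{2.1}$$

*Proof.* Call the three terms $\alpha,\beta,\gamma$. By continuity we may assume $\mu\ne0$. Since $d_{\mathbb F}\le1$, we may also assume $\gamma\le1/2$.

Put $R=T^{-1}$ and $\mathcal B=\mathcal A+R^T\mathcal L(T)$. Then $\mathcal BR=R^T\mathcal A$ and $\|\mathcal B-\mathcal A\|\le\alpha$. Write
$$Y=VS^{-1}U^*,\qquad R_1=R-Y,\qquad\Pi=UU^*=Y^+Y.$$
Thus $Y\Pi=Y$, $R_1\Pi=0$ and $\|R_1\|_2\|Y^+\|_2=\beta$. The set
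$$\mathcal D=\mathcal BY-Y^T\mathcal A=R_1^T\mathcal A-\mathcal BR_1$$
satisfies
$$\mathcal D\Pi=R_1^T\mathcal A\Pi,\qquad\mathcal D(I-\Pi)=\Pi^T\mathcal D(I-\Pi)=-\Pi^T\mathcal BR_1.$$
Adding these identities gives $\mathcal A'Y=Y^T\mathcal A''$, where
$$\mathcal A'=\mathcal B-R_1^T\mathcal AY^+,\qquad\mathcal A''=\mathcal A-(Y^+)^T\mathcal BR_1.$$
Moreover,
$$\|\mathcal A'-\mathcal A\|+\|\mathcal A''-\mathcal A\|\le\alpha+\beta+\beta(1+\alpha)\le2\alpha+2\beta.$$

Now let $K=I+U(\mu S-U^*V)V^*$. Then $U^*KV=\mu S$, $\|K^{-1}\|_2\le2$ and $\|K^{-1}-I\|_2\le2\gamma$. It follows that $P=KY/\mu$ is a projector of rank $n-l$, and
$$(\mathcal A'K^{-1})P=P^T(K^{-T}\mathcal A'').$$
Lemma 2.1(b) gives $d_{\mathbb F}\le2(2\alpha+2\beta)+4\gamma$. ∎

### 2.2. Singular value gaps of a shifted matrix

Fix a matrix $Z$. Since $\mathcal L(xI-Z)=-\mathcal L(Z)$, we may apply Lemma 2.2 to any nonsingular shift of $Z$ without changing the residual.

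For $\omega>0$, let $\nu_x(\omega)$ be the number of singular values of $xI-Z$ that are at most $\omega$. If $U$ and $V$ contain the corresponding left and right singular vectors, put
$$g_\omega(x)=\|U^*V\|_2,$$
with $g_\omega(x)=0$ when $\nu_x(\omega)=0$.

**Lemma 2.3.** *Let $\mathcal A$, $Z$ and $x$ be over $\mathbb F$. Suppose that $\|\mathcal A\|=1$ and $\|\mathcal L(Z)\|\le\eta\theta$, where $\theta>0$ and $0<\eta\le1/2$. Each of the following conditions implies $d_{\mathbb F}(\mathcal A)\le60\eta$.*

(a) *$s_n(xI-Z)\ge\theta$, and for some $\omega>0$,*
$$0<\nu_x(\omega)=\nu_x(\omega/\eta)<n,\qquad g_\omega(x)\le\eta.$$

(b) *$\theta\le s_n(xI-Z)\le\omega_0$, and $g_{\omega_j}(x)\le\eta^{r-j}/2$ for $\omega_j=\omega_0\eta^{-j}$, $0\le j\le r$.*

(c) *For some $\varrho>0$ and some $y\in\mathbb F$ with $|y-x|=\varrho$,*
$$0<\nu_x(\eta\varrho)=\nu_x(\varrho/\eta)<n,\qquad s_n(yI-Z)\ge\theta.$$

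*Proof.* (a) Apply (2.1) with $T=xI-Z$ and $\mu=0$. Each term is at most $\eta$.

(b) Since $g_{\omega_r}(x)<1$, the corresponding left and right singular subspaces intersect trivially. Hence $\nu_x(\omega_r)\le r$. The $r+1$ nondecreasing integers $\nu_x(\omega_j)$ lie in $[1,r]$, so two consecutive ones agree. Now (a) applies.

(c) Put $T=xI-Z$, $w=y-x$ and $k=\nu_x(\eta\varrho)$. By Weyl's inequality, the last $k$ singular values of $T+wI$ are at most $2\varrho$, and the others are at least $\varrho/(2\eta)$. Let $U,S,V$ be the part of the SVD of $T+wI$ belonging to the last $k$. Then $\|TV\|_2\le3\varrho$ and $\|U^*T\|_2\le3\varrho$.

Split the SVD of $T$ at its gap as $T=T_1+T_2$, so that $\|T_1^+\|_2\le\eta/\varrho$ and $\|T_2\|_2\le\eta\varrho$. Since $T_1=TT_1^+T$,
$$\|S-wU^*V\|_2=\|U^*TV\|_2\le9\eta\varrho+\eta\varrho.$$
Apply (2.1) to $T+wI$ with $\mu=1/w$. Its three terms are at most $\eta$, $4\eta$ and $10\eta$. ∎

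### 2.3. Averaging over the shift

We next show that $g_\omega$ is small at most points of a curve that is long compared with $\omega$. The proof bounds the variation of a rational function by its degree, a device familiar from the Kreiss matrix theorem [9, 10].

**Lemma 2.4.** *Let $\Gamma$ be a real segment, or the boundary of a pseudospectrum $\{x\in\mathbb C:s_n(xI-Z)<\theta\}$. For any positive $\omega_0,\dots,\omega_r$, the function $\psi(x)=\sum_{j=0}^rg_{\omega_j}(x)/\omega_j$ satisfies*
$$\int_\Gamma\psi(x)\,|dx|\le M.$$

*Proof.* Write $T=xI-Z$. The compact semialgebraic set $\Gamma$ lies in the zero set of a nonzero real polynomial in $(\Re x,\Im x)$ of degree at most $2n$, namely $\Im x$ or $\det(T^*T-\theta^2I)$. It is a finite union of smooth arcs and points, and has finite length.

Fix $\omega>0$ and put
$$H=\begin{bmatrix}0&T\\T^*&0\end{bmatrix},\qquad G=\omega(H-\mathrm i\omega I)^{-1}.$$
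Then $\|G\|_2\le1$. Differentiation with respect to arc length gives
$$\dot H=-\omega^{-1}(H-\mathrm i\omega I)\,\dot G\,(H-\mathrm i\omega I).$$
Let $W=\operatorname{diag}(U,V)$, with $U,V$ as in the definition of $g_\omega$. We have $\|W^*\dot HW\|_2=g_\omega(x)$ and $\|(H\pm\mathrm i\omega I)W\|_2\le\sqrt2\,\omega$. Therefore
$$g_\omega(x)\le2\omega\|\dot G\|_2.$$

Let $f$ be one of the $8n^2$ real and imaginary parts of the entries of $G$. It takes values in $[-1,1]$, and it is a ratio of real polynomials of degree at most $4n$ with positive denominator. On each irreducible component of the algebraic curve containing $\Gamma$, either $f$ is constant or Bézout's theorem bounds all its level sets. Off the components on which it is constant, $f$ thus takes each value at most $8n^2$ times. Hence $\int_\Gamma|\dot f|\,|dx|\le16n^2$.

Summing over $f$ gives $\int_\Gamma g_\omega\,|dx|\le256n^4\omega$. The result follows because $r+1\le n$. ∎

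## 3. Bounding the distance

The lower bounds are immediate. If $\mathcal A'$ is decomposable with projector $P$, let $Z$ be the traceless part of $P$, scaled so that $\|Z\|_F=1$. Then $\|\mathcal L(Z)\|\le2\|\mathcal A-\mathcal A'\|$ and $\operatorname{tr}(Z^2)>0$. Consequently,
$$\sigma\le2d_{\mathbb C},\qquad\text{and for real sets}\qquad\sigma\le\sigma_+\le2d_{\mathbb R}.\tag{3.1}$$
In particular, $\sigma$ and $\sigma_+$ are at most $2$ when $\|\mathcal A\|=1$.

### 3.1. The distance over $\mathbb C$

**Theorem 3.1.** *There is an absolute constant $C$ such that every real or complex set $\mathcal A$ of $n\times n$ matrices with $\|\mathcal A\|=1$ satisfies*
$$\tfrac12\sigma(\mathcal A)\le d_{\mathbb C}(\mathcal A)\le C\,\sigma(\mathcal A)^{1/(n+2)}.$$

*Proof.* Let $Z$ attain $\sigma(\mathcal A)$, take any $\delta>\sigma(\mathcal A)$, and set
$$\eta=(16M^2\sqrt n\,\delta)^{1/(2r+2)},\qquad\theta=\frac\delta\eta=\frac{\eta^{2r+1}}{16M^2\sqrt n}.$$
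We show that $d_{\mathbb C}\le60\eta$. This suffices, since $(16M^2\sqrt n)^{1/(2r+2)}$ is bounded, $2r+2\le n+2$, and $\sigma\le2$. We may assume $\eta\le1/2$.

*Step 1: choosing the shift.* Let $\Omega=\{x:s_n(xI-Z)<\theta\}$, let $\Gamma$ be its boundary, and let $L$ be the length of $\Gamma$. On $\Gamma$ we have $s_n(xI-Z)=\theta$. Put $\omega_j=\theta\eta^{-j}$ for $0\le j\le r$, and define $\psi$ as in Lemma 2.4.

We claim that there are $x\in\Gamma$ and $\ell,\Delta>0$ with the following properties:

1. $g_{\omega_j}(x)\le2M\omega_j/\ell$ for $0\le j\le r$.
2. $\ell\Delta\ge\pi\theta/\sqrt n$.
3. No circle with center $x$ and radius at least $\ell$ is contained in $\Omega$.
4. $\nu_x(\omega)\le r$ for all $\omega<\Delta/2$.

Choose $x_1\in\Gamma$ with $\psi(x_1)\le M/L$, and put $J=\int_\Gamma|z-x_1|\,|dz|$. Cauchy's formula on the oriented boundary of $\Omega$ gives
$$Z-x_1I=\frac1{2\pi\mathrm i}\int_{\partial\Omega}(z-x_1)(zI-Z)^{-1}\,dz.$$
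As $Z$ is traceless, $\|Z-x_1I\|_F\ge1$. Hence $J\ge2\pi\theta/\sqrt n$.

The part of $\Gamma$ on which $|z-x_1|\ge J/(2L)$ contributes at least $J/2$ to the integral defining $J$. By Lemma 2.4, it contains a point $x_2$ with
$$\psi(x_2)\le2M\Delta/J,\qquad\text{where }\Delta=|x_2-x_1|\ge J/(2L).$$
Put $\ell_1=L$ and $\ell_2=J/\Delta$. Both pairs $(x_i,\ell_i)$ satisfy properties 1 and 2.

Suppose that a circle of radius $\varrho$ about $x_i$ lies in $\Omega$. Since $\Omega$ is bounded, every ray from $x_i$ meets $\Gamma$ outside this circle. Radial projection from the exterior onto the circle does not increase length. For $i=1$, this gives $L\ge2\pi\varrho$. For $i=2$, use only the rays in the half-plane facing away from $x_1$, where $|z-x_1|\ge\Delta$. This gives $J\ge\pi\varrho\Delta$. In both cases $\varrho<\ell_i$, which is property 3.

Finally, suppose that both $x_1I-Z$ and $x_2I-Z$ have at least $r+1$ singular values below $\Delta/2$. Since $2r+2>n$, the corresponding right singular subspaces share a unit vector $v$. Then
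$$\Delta=\|(x_1I-Z)v-(x_2I-Z)v\|_2<\Delta,$$
which is absurd. So one of the two pairs also satisfies property 4, and the claim is proved.

*Step 2: finding a gap.* If $4M\omega_r\le\ell$, then property 1 gives $g_{\omega_j}(x)\le\eta^{r-j}/2$, and Lemma 2.3(b) finishes the proof.

Otherwise, let $a\in\{0,\dots,r-1\}$ be the least index with $4M\omega_{a+1}>\ell$. Define
$$\omega'_j=\begin{cases}\omega_j,&0\le j\le a,\\4M\omega_a\eta^{-2(j-a)},&a<j\le r.\end{cases}$$
By property 2 and the choice of $\theta$,
$$\Delta>\frac{\pi\theta}{4M\sqrt n\,\omega_{a+1}}=\frac{\pi\eta^{a+1}}{4M\sqrt n}=\pi\omega'_r.$$
Property 4 now shows that $1\le\nu_x(\omega'_0)\le\dots\le\nu_x(\omega'_r)\le r$. Thus $\nu_x(\omega'_j)=\nu_x(\omega'_{j+1})$ for some $j<r$.

If $j<a$, then $4M\omega_{j+1}\le\ell$. Hence $g_{\omega_j}(x)\le\eta/2$, and Lemma 2.3(a) applies.

If $j\ge a$, put $\varrho=\eta\omega'_{j+1}$. Then $\omega'_j\le\eta\varrho$, so $\nu_x(\eta\varrho)=\nu_x(\varrho/\eta)$. Also $\varrho\ge4M\omega_{a+1}>\ell$. By property 3, there is a point $y\notin\Omega$ with $|y-x|=\varrho$, and Lemma 2.3(c) applies. ∎

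### 3.2. The distance over $\mathbb R$

The shift chosen above need not be real. Over $\mathbb R$ we use either a spectral projector of $Z$ or a real shift lying beyond its spectrum.

**Theorem 3.2.** *There is an absolute constant $C$ such that every real set $\mathcal A$ of $n\times n$ matrices with $\|\mathcal A\|=1$ satisfies*
$$\tfrac12\sigma_+(\mathcal A)\le d_{\mathbb R}(\mathcal A)\le Cn^{4/3}\sigma_+(\mathcal A)^{2/(3n+2)}.$$
*If $n$ is odd, the same inequalities hold with $\sigma$ in place of $\sigma_+$.*

*Proof.* Let $Z$ be real and traceless, with $\|Z\|_F=1$ and $\|\mathcal L(Z)\|<\delta$. Assume that $n$ is odd or that $\operatorname{tr}(Z^2)\ge0$. Set
$$\kappa=4M\cdot83^n,\qquad\eta=\big(\sqrt n\,(16n)^{2n}\kappa^3\delta\big)^{1/(3r+1)},\qquad\Lambda=\kappa\eta^{-r},$$
so that
$$\sqrt n\,(16n)^{2n}\Lambda^3\delta=\eta.\tag{3.2}$$
We have $(3n-1)/2\le3r+1\le(3n+2)/2$, and hence $\eta\le Cn^{4/3}\delta^{1/(3r+1)}$. It therefore suffices to prove $d_{\mathbb R}\le60\eta$. Again we may assume $\eta\le1/2$.

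Let $\rho$ be the spectral radius of $Z$, let $R(x)=(xI-Z)^{-1}$, and define
$$h(a)=a^{1-n}\max_{|x|=a}\|\operatorname{adj}(xI-Z)\|_2,\qquad a>0.$$
Since $\operatorname{tr}Z=0$, the matrix $x^{1-n}\operatorname{adj}(xI-Z)$ is a polynomial in $1/x$ that begins $I+Z/x+\cdots$. Thus $h$ is continuous and nonincreasing, and tends to $1$ at infinity. Cauchy's estimate gives
$$h(a)\ge\frac1{a\sqrt n}.\tag{3.3}$$

*Case 1: $\rho>0$ and $h(2\rho)\le\Lambda$.* For an eigenvalue $\lambda$ of $Z$, write $\hat\lambda=\Re\lambda+\mathrm i|\Im\lambda|$. Choose an eigenvalue $\lambda_1$ of modulus $\rho$.

Suppose that $|\hat\lambda-\hat\lambda_1|\le\rho/4$ for every $\lambda$. Then $\operatorname{tr}Z=0$ gives $|\Re\lambda_1|\le\rho/4$, so every eigenvalue satisfies
$$|\Re\lambda|\le\rho/2<(\sqrt{15}-1)\rho/4\le|\Im\lambda|.$$
This forces $n$ to be even and $\operatorname{tr}(Z^2)<0$, contrary to our assumption.

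The sorted numbers $|\hat\lambda-\hat\lambda_1|$ therefore have a jump of at least $\rho/(4n)$. This splits the spectrum into two nonempty parts, each closed under conjugation, at distance at least $\rho/(4n)$ from each other. The spectral projector $P$ of the first part is real and nontrivial.

Write $P$ as the Cauchy integral of $R$ over the boundary of the union of the discs of radius $\rho/(8n)$ about the first part. This contour has length at most $\pi\rho/4$, lies in $|x|\le2\rho$, and stays at least $\rho/(8n)$ away from the spectrum. By the maximum principle, on the contour
$$\|R(x)\|_2\le\Lambda(2\rho)^{n-1}(8n/\rho)^n=\frac{(16n)^n\Lambda}{2\rho}.$$
Now $\mathcal L(R(x))=R(x)^T\mathcal L(Z)R(x)$, and (3.3) gives $1/\rho\le2\sqrt n\,\Lambda$. By Lemma 2.1(a) and (3.2),
$$d_{\mathbb R}\le\|\mathcal L(P)\|\le\frac{(16n)^{2n}\Lambda^2\delta}{32\rho}\le\eta.$$

*Case 2: $\rho=0$ or $h(2\rho)>\Lambda$.* There is then an $a>2\rho$ with $h(a)=\Lambda$. For $x\in[a,2a]$ we have
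$$(a/2)^n\le|\det(xI-Z)|\le(5a/2)^n.$$
Together with (3.2) and (3.3), this gives
$$\|R(x)\|_2\le4^n\Lambda/a\le4^n\sqrt n\,\Lambda^2\le\eta/\delta.\tag{3.4}$$

We also need a lower bound on $\|R(x)\|_2$. Choose unit vectors $u,v$ and a point $z$ with $|z|=a$ such that the polynomial $p(x)=u^*\operatorname{adj}(xI-Z)v$ has $|p(z)|=\Lambda a^{n-1}$. Let
$$E=\{x\in[a,2a]:|p(x)|\le33^{-n}|p(z)|\}.$$
If $E$ had measure at least $a/2$, it would contain $n$ points with consecutive distances at least $a/(2n)$. Lagrange interpolation at these points would give
$$1\le33^{-n}\sum_{j=0}^{n-1}\frac{(6n)^{n-1}}{j!\,(n-1-j)!}=33^{-n}\frac{(12n)^{n-1}}{(n-1)!}\le\Big(\frac{12e}{33}\Big)^n<1.$$
Hence $[a,2a]\setminus E$ has measure greater than $a/2$. On this set $\|R(x)\|_2\ge\Lambda/(83^na)$, that is,
$$s_n(xI-Z)\le\omega_0:=\frac{a\eta^r}{4M}.$$

Put $\omega_j=\omega_0\eta^{-j}$. By Lemma 2.4, some $x\in[a,2a]\setminus E$ has $\psi(x)\le2M/a$, and so $g_{\omega_j}(x)\le\eta^{r-j}/2$ for $0\le j\le r$. By (3.4), Lemma 2.3(b) applies over $\mathbb R$ with $\theta=\delta/\eta$. ∎

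**Corollary 3.3.** *A set $\mathcal A$ is a limit of sets decomposable over $\mathbb C$ if and only if $\dim\mathscr N(\mathcal A)\ge2$. A real set is a limit of sets decomposable over $\mathbb R$ if and only if $\mathscr N(\mathcal A)$ contains a real $Z\ne0$ with $\operatorname{tr}Z=0$ and $\operatorname{tr}(Z^2)\ge0$.*

*Proof.* The two conditions say that $\sigma=0$ and $\sigma_+=0$, respectively. The zero set is decomposable, and any other set can be scaled to unit norm. Apply Theorems 3.1 and 3.2. ∎

**Remark 3.4.**

1. The first statement of Corollary 3.3 is the counterpart for matrix sets of the qualitative results in [1, 5].
2. The distinction between $\sigma$ and $\sigma_+$ is needed. For the pair $\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$, $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, the null space is spanned by $I$ and $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$; see [3, Remark 2.5]. Thus $\sigma=0$, whereas $d_{\mathbb R}\ge\sigma_+/2>0$.
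3. Suppose that $\mathcal A'$ is decomposed by $W=[W_1\ W_2]$, where each $W_j$ is real with orthonormal columns. The off-block-diagonal cost of $W$ for $\mathcal A$, as defined in [4], is at most $2\|\mathcal A-\mathcal A'\|^2$. Hence the approximate problem of [4] admits at least two blocks whenever its tolerance exceeds $\sqrt2\,d_{\mathbb R}(\mathcal A)$. Theorem 3.2 bounds this threshold without any separation factor.

## 4. On the sharpness of the exponent

### 4.1. Construction of the matrix sets

Let $n\ge10$, and write $n=2p+s$ with $p=2k+1$, $k\ge2$ and $0\le s\le3$. Denote the standard basis of $\mathbb C^p$ by $b_1,\dots,b_k,c_1,\dots,c_{k+1}$. Vectors with other indices are understood to be zero.

For small $t>0$, put $\varepsilon=t^{2k}$. Define real matrices $Z_1,Z_2$ by $Z_1b_i=Z_2b_i=0$ and
$$Z_1c_j=t^{2j-2}b_j+\varepsilon c_{j-1},\qquad Z_2c_j=t^{2j-1}b_j+\varepsilon c_{j-1}.$$
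Together their weights run through $1,t,\dots,t^{2k}$, so that consecutive weights have ratio $t$.

Let $\mathcal B$ consist of the following $k^2+3$ matrices:
$$B_0=t\sum_{i=1}^kb_ib_i^T+\sum_{j=1}^{k+1}c_jc_j^T,\qquad B_1=\sum_{i=1}^{k-1}b_ib_{i+1}^T+b_kc_k^T+t\sum_{j=1}^kc_jc_{j+1}^T,$$
$$B_2=t\,c_{k+1}c_1^T+t\varepsilon\,c_kb_1^T-t^{-1}\varepsilon\,c_{k+1}b_2^T,$$
$$F_{ij}=b_i\big(c_j-t^{2(k-j)}b_{j+1}\big)^T,\qquad1\le i\le k,\quad1\le j\le k+1,\quad j\ne k.$$
Here $F_{i,k+1}=b_ic_{k+1}^T$ by our convention. Note that
$$B_2=t\,c_{k+1}c_1^T+o(t),\qquad F_{ij}=b_ic_j^T+o(t).\tag{4.1}$$

Evaluation on the basis gives $B_0Z_1=Z_2B_0$, $B_1Z_1=Z_2B_1$ and $F_{ij}Z_1=Z_2F_{ij}=0$. The only nonzero residual is
$$B_2Z_1-Z_2B_2=\varepsilon^2\big(t^{-1}c_kb_2^T-(b_k+tc_{k-1})b_1^T\big)=O(t^{4k-1}).$$

Write vectors of $\mathbb C^n=\mathbb C^p\oplus\mathbb C^p\oplus\mathbb C^s$ as $u=(u_1,u_2,u_3)$. Let $\mathcal A(t)$ consist of the matrices $A_B$ for $B\in\mathcal B$, and $D_a$ for $1\le a\le s$, defined by
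$$\begin{aligned}u^TA_{B_0}v&=u_2^TB_0v_1+u_3^Tv_3,\\u^TA_Bv&=u_2^TBv_1\qquad(B\ne B_0),\\u^TD_av&=(u_3)_a\,c_{k+1}^Tv_1.\end{aligned}$$
This is a real set of $k^2+3+s$ matrices, and its norm has a positive limit as $t\to0$. The matrix $Z=\operatorname{diag}(Z_1,Z_2^T,0)$ is nilpotent, has $\|Z\|_F\ge1$, and satisfies $\|\mathcal L(Z)\|=\|B_2Z_1-Z_2B_2\|_F$. Hence
$$\sigma(\mathcal A(t))\le\sigma_+(\mathcal A(t))=O(t^{4k-1}).\tag{4.2}$$

### 4.2. A lower bound for the distance

In this subsection $n$ is fixed, and limits are taken along a sequence $t\to0$. We pass to subsequences so that ranks are constant and so that subspaces and bounded matrices converge. Put
$$\mathscr Q=\operatorname{span}\{c_j:j\ne k\},$$
a subspace of dimension $k$.

**Lemma 4.1.** *Let $\mathscr X_t\to\mathscr X$ and $\mathscr Y_t\to\mathscr Y$ be subspaces of $\mathbb C^p$ of a common dimension $h$, where $1\le h\le k$. Suppose that*
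$$\operatorname{dist}(B^Tu,\mathscr X_t)=o(t)\tag{4.3}$$
*for all $B\in\mathcal B$, uniformly over unit vectors $u\in\mathscr Y_t$. Then $h=k$ and $\mathscr X=\mathscr Y=\mathscr Q$.*

*Proof.* Suppose that $c_j\notin\mathscr X$ for some $j\ne k$. By (4.1), condition (4.3) for $F_{ij}$ gives $b_i^Tu=o(t)$ for every $i$. Hence $\mathscr Y\subset\operatorname{span}\{c_1,\dots,c_{k+1}\}$, and (4.3) for $B_0$ gives $\mathscr X=\mathscr Y$.

Now divide (4.3) for $B_1$ and $B_2$ by $t$ and pass to the limit. This shows that $\mathscr Y$ is invariant under the nilpotent shift $c_i\mapsto c_{i+1}$ and under $c_1c_{k+1}^T$. It therefore contains $c_{k+1}$, then $c_1$, and then every $c_i$. This contradicts $h\le k$.

Thus $\mathscr X=\mathscr Q$ and $h=k$. Let $u\in\mathscr Y$. The limit of (4.3) for $B_0$ gives $c_k^Tu=0$, and the limit for $B_1$ gives $b_i^Tu=0$ for all $i$. Hence $\mathscr Y=\mathscr Q$. ∎

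**Theorem 4.2.** *For each $n\ge10$ there is a $\gamma_n>0$ such that*
$$d_{\mathbb R}(\mathcal A(t))\ge d_{\mathbb C}(\mathcal A(t))\ge\gamma_nt$$
*for all sufficiently small $t$. Consequently, suppose that $d_{\mathbb C}\le C_n\sigma^\alpha$ or $d_{\mathbb R}\le C_n\sigma_+^\alpha$ holds for all real sets of $k^2+3+s$ matrices of order $n$ with $\|\mathcal A\|=1$. Then*
$$\alpha\le\frac1{4k-1}\le\frac1{n-6}.$$

*Proof.* The second assertion follows from the first and (4.2), after normalizing $\mathcal A(t)$. Suppose that the first is false. Then, along a sequence $t\to0$, there are complex sets $\mathcal A'=\mathcal A(t)+o(t)$ and nontrivial projectors $P$ with $\mathcal A'P=P^T\mathcal A'$.

*Step 1: reduction to order $p$.* The matrix $A_{B_0}+A_{B_0}^T$ has an inverse of norm $1/t$. It follows that
$$\Psi=\big(A'_{B_0}+(A'_{B_0})^T\big)^{-1}A'_{B_0}\longrightarrow\operatorname{diag}(I_p,\,0,\,\tfrac12I_s).$$
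Let $\mathscr V_1,\mathscr V_2,\mathscr V_3$ be the spectral subspaces of $\Psi$ for the eigenvalues near $1$, $0$ and $1/2$. They converge to the three summands of $\mathbb C^n$. The equation $A'_{B_0}P=P^TA'_{B_0}$ and its transpose show that $P$ commutes with $\Psi$, so $P$ preserves each $\mathscr V_i$. Use $v\mapsto v_i$ as coordinates on $\mathscr V_i$, and let $P_i$ be the matrix of $P|_{\mathscr V_i}$.

The third block row of $\big(A'_{B_0}+(A'_{B_0})^T\big)\Psi=A'_{B_0}$ gives
$$\big((\Psi-\tfrac12I)v\big)_3=o(t)\|v\|_2.$$
The restriction of $\Psi-\frac12I$ to $\mathscr V_1$ has a bounded inverse. Hence $v_3=o(t)\|v\|_2$ for $v\in\mathscr V_1$.

For $B\in\mathcal B$, define $B'$ by
$$u^TA'_Bv=u_2^TB'v_1,\qquad u\in\mathscr V_2,\ v\in\mathscr V_1.$$
Then
$$B'=B+o(t),\qquad B'P_1=P_2^TB'.\tag{4.4}$$
Since $B'_0$ is nonsingular, $P_1$ and $P_2$ have the same rank $h$. Replacing $P$ by $I-P$ if necessary, we may assume $h\le k$.

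We claim that $h\ne0$. Otherwise, the range of $P$ contains a unit vector $u\in\mathscr V_3$, and its kernel contains the vector $v\in\mathscr V_1$ with $v_1=c_{k+1}$. The equations $u^TD'_av=0$ then give $u_3\to0$, whereas $\|u_3\|_2\to1$. Thus $1\le h\le k$.

*Step 2: the row and column spaces of $P_1$.* Let $\mathscr X_t$ and $\mathscr Y_t$ be the ranges of $P_1^T$ and $P_2$. By (4.4), $(B')^T\mathscr Y_t\subset\mathscr X_t$. Lemma 4.1 shows that $h=k$ and that both subspaces converge to $\mathscr Q$.

The matrices
$$T_B=t(B'_0)^{-1}B'$$
commute with $P_1$. They are bounded, because $t(B_0')^{-1}\to\sum_ib_ib_i^T$. Take a thin SVD $P_1=U\Sigma V^*$, with $\Sigma=\operatorname{diag}(\xi_1,\dots,\xi_k)$ and $\xi_1\ge\dots\ge\xi_k>0$. There are bounded $k\times k$ matrices $G_B,H_B$ such that
$$T_BU=UG_B,\qquad T_B^T\bar V=\bar VH_B^T,\qquad G_B\Sigma=\Sigma H_B.\tag{4.5}$$
The columns of $\bar V$ form an orthonormal basis of $\mathscr X_t$.

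Let $\mathscr U$ be the limit of the range of $U$. It is invariant under $\lim T_{F_{ij}}=b_ic_j^T$. If some $u\in\mathscr U$ had $c_j^Tu\ne0$ with $j\ne k$, then $\mathscr U$ would contain the $k+1$ independent vectors $u,b_1,\dots,b_k$. Therefore
$$\mathscr U\subset\operatorname{span}\{b_1,\dots,b_k,c_k\}.$$
On this span, $\lim T_{B_1}$ is the shift $c_k\mapsto b_k\mapsto\cdots\mapsto b_1\mapsto0$, whose kernel has dimension one. Thus
$$\operatorname{rank}\big(\lim G_{B_1}\big)\ge k-1.\tag{4.6}$$

Next consider $T_{B_1}^T=t(B'_1)^T(B'_0)^{-T}$ on $\mathscr X_t$. The bijection $(B'_0)^T:\mathscr Y_t\to\mathscr X_t$ converges to the identity of $\mathscr Q$. If $\Pi$ is the orthogonal projector onto $\mathscr Q$, then
$$\Pi B_1^T=tN,\qquad N=\sum_{1\le j\le k,\ j\ne k-1}c_{j+1}c_j^T.$$
For a unit vector $u\in\mathscr Y_t$, the vector $(B'_1)^Tu$ lies in $\mathscr X_t$ and has projection $tNu+o(t)$ onto $\mathscr Q$. Since $\mathscr X_t\to\mathscr Q$, it follows that $(B'_1)^Tu=tNu+o(t)$. The matrix $N$ annihilates the two vectors $c_{k-1},c_{k+1}\in\mathscr Q$. Hence $t^{-2}H_{B_1}$ is bounded, and
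$$\operatorname{rank}\big(\lim t^{-2}H_{B_1}\big)\le k-2.\tag{4.7}$$

*Step 3: a gap in $\Sigma$.* For a $k\times k$ matrix $X$, let $\chi(X)=s_1(X)\cdots s_{k-1}(X)$. This is the spectral norm of the $(k-1)$st compound matrix, so it is submultiplicative. By (4.5),
$$\chi(G_{B_1})\le\chi(\Sigma)\,\chi(H_{B_1})\,\chi(\Sigma^{-1})=\frac{\xi_1}{\xi_k}\,\chi(H_{B_1}).$$
The left side is bounded away from zero by (4.6), while $\chi(H_{B_1})=o(t^{2k-2})$ by (4.7). Hence $\xi_k/\xi_1=o(t^{2(k-1)})$. Along a subsequence, there is therefore an index $q$ with
$$1\le q<k,\qquad\xi_{q+1}/\xi_q=o(t^2).$$

For every $B\in\mathcal B$ and $i\le q<j$, (4.5) now gives
$$(H_B)_{ij}=\frac{\xi_j}{\xi_i}(G_B)_{ij}=o(t^2).$$
Let $\mathscr X'_t$ be spanned by the first $q$ columns of $\bar V$. Then $T_B^T$ maps bounded vectors of $\mathscr X'_t$ to within $o(t^2)$ of $\mathscr X'_t$.

Put $\mathscr Y'_t=(B'_0)^{-T}\mathscr X'_t$. For a unit vector $u\in\mathscr Y'_t$, the vector
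$$(B')^Tu=t^{-1}T_B^T(B'_0)^Tu$$
lies within $o(t)$ of $\mathscr X'_t$. Thus $\mathscr X'_t$ and $\mathscr Y'_t$ satisfy (4.3), although their dimension is $q<k$. This contradicts Lemma 4.1. ∎

## 5. Conclusion

A small second smallest singular value of $\mathcal L$ forces a matrix set of unit norm to be close to one that is decomposable over $\mathbb C$, even when the approximate solution $Z$ has no separated eigenvalues. In the worst case the dependence is about that of an $n$th root: for $n\ge10$ and unrestricted $m$, the best exponent lies between $1/(n+2)$ and $1/(n-6)$. Over $\mathbb R$, with $\sigma_+$ in place of $\sigma$, it lies between $2/(3n+2)$ and $1/(n-6)$.

We have not closed the remaining additive gap over $\mathbb C$, nor the factor $3/2$ over $\mathbb R$. Our examples use $O(n^2)$ nonsymmetric matrices, so the best exponents for symmetric sets, and for a fixed number of matrices, also remain open.
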